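# Flatness-based motion planning for moving clamped plates and membranes: rigidity of discs and annuli among smooth convex or multiply connected shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniform plate, or a uniform membrane, whose edge is clamped to a rigid frame. The frame moves perpendicular to the structure, and its position is the only control input. For the one-dimensional analogue, a moving cantilever beam, generating functions yield a transfer between any two rest positions in any time. We determine the shapes for which this survives in two dimensions, among all smooth bounded planar domains that are convex or multiply connected. For these domains we prove that four properties are equivalent:

- the plate has generating functions obeying the estimates known for the beam;
- the plate can be moved a unit distance, from rest to rest, in every time $T\le 1$ by an input bounded by $e^{C/T}$;
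- the membrane can be moved from rest to rest in some finite time;
- the domain is a disc or a concentric annulus.

For the same domains this answers a question of Steinerberger and Venkatraman on Dirichlet eigenfunctions with nonzero mean. We also show that, for every smooth shape, a plate with unit stiffness and generic smooth density $\rho$ has minimal transfer time $\frac12\int\sqrt\rho$.

## I. Introduction

Consider the following model of a uniform plate whose edge is clamped to a moving rigid frame:
$$w_{tt}+\Delta^2w=0\ \text{ in }\Omega,\qquad w=f(t),\quad \partial_\nu w=0\ \text{ on }\partial\Omega. \tag{1}$$
The corresponding model of a membrane is
$$w_{tt}-\Delta w=0\ \text{ in }\Omega,\qquad w=f(t)\ \text{ on }\partial\Omega. \tag{2}$$
Here $\Omega\subset\mathbb R^2$ is a bounded connected open set with $C^\infty$ boundary, $\nu$ is its outward unit normal and $w(x,t)$ is the transverse displacement. The scalar input $f$ is the position of the frame. The model (1) describes, for instance, a panel carried by a single-axis robot. Constant functions are steady-states of both models. We ask which shapes can be moved from one steady-state to another, and how fast.

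In one dimension the shape is no obstacle. Building on the generating functions approach to flatness in [13], Chatterjee, Batra and Natarajan [6] showed that a non-uniform moving cantilever beam with a tip-mass can be transferred between steady-states in any time. They proved its approximate controllability in [7]. Their solution is a series $\sum g_n(x)p^{(2n)}(t)$ in a single free function $p$, and it rests on estimates of the form $|g_n|\le C^{n+1}/(4n)!$.

In two dimensions, with finitely many inputs, the known results concern either separable or generic shapes. Petit and Rouchon [14] used flatness to move circular and rectangular fluid tanks and raised the question of other shapes. Chitour, Coron and Garavello [8] proved that steady-state transfers are impossible for generic tanks, and also for the heat equation on a generic domain with a spatially constant boundary input. A genericity theorem does not decide the question for any given shape.

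For (2) the question is tied to the Dirichlet eigenfunctions with nonzero mean. On a disc about $\sqrt n$ of the first $n$ eigenfunctions are of this kind. Steinerberger and Venkatraman [15] proved the lower bound $c\sqrt{n/\log n}$ for smooth planar domains, with an analogue in all dimensions, and asked whether the rate of the ball characterizes balls and annuli. Generic domains are studied in [5].

In the present work we obtain a classification under the following hypothesis.

**(H)** Either $\Omega$ is multiply connected, or every diameter of $\Omega$ lies in $\Omega$ except for its endpoints.

A diameter is a longest segment with endpoints in $\overline\Omega$. Every smooth convex domain satisfies (H). We prove in Theorem 6.3 that, under (H), each of the following holds only for discs and concentric annuli: the plate has generating functions with the above estimates; the plate has fast transfers at cost $e^{C/T}$; the membrane has any non-constant transfer at all. Simply connected domains which violate (H) are not classified here.

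The proof has three steps. Propagation of singularities first forces $\Omega$ to have constant width. There are infinite-dimensional families of such shapes, and geometric optics does not distinguish them from discs and annuli. We next compute the operator that splits their eigenvalue clusters, and find that the curvature must solve two nonlinear ODEs of an unknown order. Finally, we show that these ODEs have only constant common solutions, whatever their order.

Some ideas are borrowed. The reduction to zeros of entire functions is as in [8]. The link between boundary integrals of eigenfunctions and normal geodesics goes back to [18], and the averaging of eigenvalue clusters to [17]. The spectral effect of constant width is studied in [9]. The last step uses the vanishing argument of Bott [4].

Section II introduces solutions and transfers, and Section III relates generating functions to a count of eigenvalues. Sections IV and V contain the first two steps. Section VI contains the last step and the main theorem. In Section VII we find the minimal transfer time of a generic non-uniform plate.

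## II. Well-posedness

We treat both models together, taking $m=2$ for the plate and $m=1$ for the membrane. The operator $\mathcal A=(-\Delta)^m$ with domain $\mathcal D(\mathcal A)=H^{2m}(\Omega)\cap H_0^m(\Omega)$ is positive and self-adjoint on $L^2(\Omega)$, with compact inverse. Let $\Pi_k$ be the orthogonal projection onto $\ker(\mathcal A-k^{2m})$. Define
$$\Sigma=\{k>0\mid \Pi_k1\neq0\},\qquad N(K)=\#\big(\Sigma\cap(0,K]\big).$$
We call the elements of $\Sigma$ the *active* wave numbers. They correspond to the eigenvalues which have an eigenfunction with nonzero mean. Below $\|\cdot\|$ is the norm of $L^2(\Omega)$ and $\hat\phi(z)=\int\phi(t)e^{-izt}\,\mathrm dt$.

Writing $w=f+v$ in (1) or (2) gives
$$\ddot v+\mathcal Av=-\ddot f\cdot 1. \tag{3}$$
For $f\in H^2(0,T)$ and $v(0)=\dot v(0)=0$, Duhamel's formula defines the unique solution $v\in C([0,T];H_0^m(\Omega))\cap C^1([0,T];L^2(\Omega))$.

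**Definition 2.1.** A real function $f\in H^2(0,T)$ with $\dot f(0)=\dot f(T)=0$ is a *transfer* in time $T$ if this solution satisfies $v(T)=\dot v(T)=0$. It is a *unit transfer* if also $f(0)=0$ and $f(T)=1$. □

Scaling a unit transfer and adding a constant connects any two steady-states.

**Proposition 2.2.** *Let $f\in H^2(0,T)$ be real with $\dot f(0)=\dot f(T)=0$, and let $F(z)=\int_0^T\dot f(t)e^{-izt}\,\mathrm dt$. Then $f$ is a transfer if and only if $F(\pm k^m)=0$ for all $k\in\Sigma$.*

*Proof.* With $z=\pm k^m$, equation (3) gives
$$\Pi_k(\dot v+izv)(T)=-\Pi_k1\int_0^Te^{iz(T-t)}\ddot f(t)\,\mathrm dt=-ize^{izT}F(z)\,\Pi_k1 .$$
The claim follows. ∎

## III. Generating functions

As in [6], we look for solutions and inputs of the plate model in the form
$$w(x,t)=\sum_{n\ge0}g_n(x)p^{(2n)}(t),\qquad f(t)=\sum_{n\ge0}f_np^{(2n)}(t). \tag{4}$$
These series formally satisfy (1) for every $p$ when
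$$g_0=f_0=1,\qquad g_n=f_n-\mathcal A^{-1}g_{n-1}\quad(n\ge1). \tag{5}$$
Any real numbers $f_1,f_2,\dots$ determine *generating functions* $g_n$ through (5). The question is whether these numbers can be chosen so that, as for the beam,
$$\|g_n\|\le \frac{C^{n+1}}{(4n)!}\qquad\forall\,n\ge0. \tag{6}$$
By (5) and elliptic regularity, (6) implies bounds of the same form for $|f_n|$ and $\|g_n\|_{H^4}$. Then (4) converges and solves (1) for every $p$ of Gevrey order less than $2$.

**Proposition 3.1.** *For the plate the following are equivalent:*

1. *$N(K)=O(K)$.*
2. *There are generating functions satisfying (6).*
3. *There is a $C>0$ such that for each $T\in(0,1]$ there is a unit transfer in time $T$ with $\sup|f|\le e^{C/T}$.*

*Proof.* Assume 1. Define the entire functions
$$D(\lambda)=\prod_{k\in\Sigma}\Big(1-\frac{\lambda}{k^4}\Big),\qquad W(\lambda)=\sum_{k\in\Sigma}\frac{D(\lambda)}{1-\lambda/k^4}\,\Pi_k1 .$$
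The $n^{\rm th}$ element of $\Sigma$ is at least $cn$, so
$$\|W(\lambda)\|\le\|1\|\prod_{k\in\Sigma}(1+|\lambda|/k^4)\le Ce^{C|\lambda|^{1/4}}.$$
Moreover $W=D+\lambda\mathcal A^{-1}W$. Hence the coefficients of $W=\sum g_n(-\lambda)^n$ and $D=\sum f_n(-\lambda)^n$ satisfy (5). Cauchy's estimate on $|\lambda|=n^4$ gives (6).

Assume 2. Fix $M\ge1$, and let $L=\lceil M/T\rceil$ and $a_l=M/(l+L)^2$ for $l\ge1$. Then $\sum a_l<T$. Let $p$ be the primitive, vanishing for $t\le0$, of the infinite convolution of the functions $a_l^{-1}1_{[0,a_l]}$. Then $p=1$ for $t\ge T$, and by [12, Theorem 1.3.5]
$$|p^{(n)}|\le\frac{2^n}{a_1\cdots a_n}\le4^L\Big(\frac8M\Big)^n(n!)^2 .$$
Recall that $((2n)!)^2\le(4n)!$. So for a large $M$, independent of $T$, the series (4) and their time derivatives converge uniformly, the first one in $H^4(\Omega)$. They define a unit transfer with $\sup|f|\le C4^L$, which proves 3.

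Assume 3. The function $F$ in Proposition 2.2 satisfies $F(0)=1$. Integration by parts gives $|F(z)|\le(1+|z|Te^{C/T})e^{T|z|}$. Taking $T=1/K$ we get $\log|F|\le C'K$ on $|z|=2K^2$. Since $F$ has at least $N(K)$ zeros in $|z|\le K^2$, Jensen's formula gives 1. ∎

**Proposition 3.2.** *Let $\Omega$ be a disc or a concentric annulus. Then $N(K)=O(K)$ for both models, and the membrane has a unit transfer.*

*Proof.* Since $\mathcal A$ commutes with rotations, each $\Pi_k1$ is radial. The radial eigenvalues of the membrane are simple. Their square roots are the positive zeros of
$$F_0(z)=J_0(az)\qquad\text{or}\qquad F_0(z)=J_0(az)Y_0(bz)-J_0(bz)Y_0(az),$$
where $a,b$ are the radii and $J_0,Y_0$ are Bessel functions. In both cases $F_0$ is even, entire of exponential type, real and bounded on $\mathbb R$, and $F_0(0)\ne0$. So it has $O(K)$ zeros in $(0,K]$.

By the Paley–Wiener theorem, $F_0(z)\sin^2z/(z^2F_0(0))$ is the Fourier transform of a real, compactly supported $H^1$ function. A translate of its primitive is a unit transfer, by Proposition 2.2.

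For the plate, apply the min-max principle to $\|\Delta u\|^2$ on radial functions and use $H_0^2\subset H^2\cap H^1_0$. This shows that its $n^{\rm th}$ radial wave number is at least that of the membrane. ∎

## IV. Normal billiard trajectories

In this section and the next we fix one of the two models and suppose that
$$\liminf_{K\to\infty}\frac{N(K)}K<\infty. \tag{7}$$
We first construct a non-smooth signal which hardly excites the active modes. We then follow its singularities.

**Proposition 4.1.** *If (7) holds, then there are $T_0>0$ and $\phi\in C_c^{16}((0,T_0);\mathbb C)$, with $\phi\notin C^\infty$, such that $\hat\phi(\pm k)=O(k^{-n})$ for $k\in\Sigma$ and every $n$.*

*Proof.* Choose $c>0$ and $K_l\ge1$ with $K_{l+1}\ge4K_l$ and $N(3K_l)\le cK_l$. Fix $L>2\pi(c+1)$ and let $T_0=L+4$. Take $\zeta\in C_c^\infty(0,T_0)$ equal to $1$ on $[1,L+3]$.

The trigonometric polynomials of period $L$ with frequencies in $[K_l,2K_l]$ form a space of dimension greater than $cK_l$. So one of them, $q_l$, has a coefficient vector of unit Euclidean norm and satisfies $\widehat{\zeta q_l}=0$ on $\Sigma\cap(0,3K_l]$. Let
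$$\phi=\zeta\sum_lK_l^{-20}q_l .$$
The periodic sum is of class $C^{16}$. It is not smooth, since its Fourier coefficients do not decay rapidly. Hence $\phi\in C^{16}\setminus C^\infty$.

For $k\in\Sigma$, only the terms with $3K_l<k$ contribute to $\hat\phi(k)$, and their frequencies are at distance at least $k/3$ from $k$. All frequencies are at distance at least $k$ from $-k$. The rapid decay of $\hat\zeta$ completes the proof. ∎

We need two standard consequences of the factorization of a second-order operator at the boundary, see [16] and [12, Sections 20.1 and 24.2]. Let $u\in H^2_{\rm loc}(\mathbb R\times\overline\Omega)$, and write covectors on $\mathbb R\times\partial\Omega$ as $\varpi=(t,y,\tau,\xi)$.

**(R)** Suppose $u_{tt}=\Delta u$. In the interior, the wave front set $\mathrm{WF}(u)$ is a union of light rays. Over each $\varpi$ with $|\xi|<|\tau|$ there is one arriving ray and one departing ray. To these rays correspond first-order pseudodifferential operators $\Lambda_\pm$ on $\mathbb R\times\partial\Omega$, with principal symbols $\pm i(\tau^2-|\xi|^2)^{1/2}$ near $\varpi$. Each ray lies in $\mathrm{WF}(u)$ if and only if $\varpi\in\mathrm{WF}(\partial_\nu u-\Lambda_\pm u)$ for the corresponding sign.

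**(E)** Suppose $u_{tt}+\Delta u=0$. Then $\partial_\nu u-\Lambda u$ is smooth on $\mathbb R\times\partial\Omega$. Here $\Lambda$ is a fixed properly supported pseudodifferential operator with principal symbol $(\tau^2+|\xi|^2)^{1/2}$.

**Proposition 4.2.** *Let (7) hold. Suppose that a unit-speed billiard trajectory leaves $\partial\Omega$ normally at time $0$ and, during $(0,T_0]$, meets $\partial\Omega$ finitely often and always transversally. Then at least one of these hits is normal.*

*Proof.* A fundamental solution of $\partial_t^{2m}-(-k^2)^m$ is
$$E_k=\frac{\sin kt}{k}1_{t>0}\quad(m=1),\qquad E_k=-\frac{\sin kt}{2k^3}1_{t>0}-\frac{e^{-k|t|}}{4k^3}\quad(m=2).$$
Define
$$w=\phi-\sum_{k\in\Sigma}\big(E_k*\phi^{(2m)}\big)\Pi_k1 .$$
Since $(-k^2)^mE_k*\phi^{(2m)}=E_k*\phi^{(4m)}-\phi^{(2m)}$, we have $w-\phi\in C^4(\mathbb R;\mathcal D(\mathcal A))$. Also $\partial_t^{2m}w=\Delta^mw$. For $t\notin[0,T_0]$, the coefficients of the series and their derivatives decay rapidly in $k$, by Proposition 4.1. So $w$ is smooth for such $t$.

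For the membrane let $u=w$ and let $\mathcal Bu$ be its boundary value, so that $\mathcal Bu=\phi$. For the plate let
$$u=\tfrac12(w_{tt}+\Delta w),\qquad u_1=\tfrac12(w_{tt}-\Delta w),\qquad \mathcal Bu=\Lambda u-\partial_\nu u .$$
Then $u$ solves the wave equation and $u_1$ is harmonic in $(t,x)$. On the boundary $u+u_1=\ddot\phi$ and $\partial_\nu(u+u_1)=0$. So (E) shows that $\mathcal Bu-\Lambda\ddot\phi$ is smooth. In both cases
$$\mathrm{WF}(\mathcal Bu)=\{(t,y,\tau,0)\mid(t,\tau)\in\mathrm{WF}(\phi),\ y\in\partial\Omega\}. \tag{8}$$

Fix $\varpi$ with $|\xi|<|\tau|$ and put $u_\pm=\partial_\nu u-\Lambda_\pm u$. Solving for the Cauchy data microlocally near $\varpi$ gives $\mathcal Bu=Q_+u_++Q_-u_-$. Both $Q_\pm$ are elliptic. For the plate this is because the symbol of $\Lambda$ is real while those of $\Lambda_\pm$ are imaginary. Therefore, by (R):

- if $\varpi\in\mathrm{WF}(\mathcal Bu)$, at least one of the two rays over $\varpi$ is singular;
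- if $\varpi\notin\mathrm{WF}(\mathcal Bu)$, one of them is singular if and only if the other is.

Let $y$ be the starting point of the trajectory and take $(t_0,\tau)\in\mathrm{WF}(\phi)$. By (8), one of the rays over $(t_0,y,\tau,0)$ is singular. It follows the given trajectory, forward or backward in time. At a hit which is not normal we have $\xi\ne0$, so by (8) the singularity is reflected. If no hit were normal, it would reach a time outside $[0,T_0]$, where $u$ is smooth. This is a contradiction. ∎

Let $s$ be arc length on $\partial\Omega$, and let $\kappa$ be the curvature, positive for a disc.

**Proposition 4.3.** *Let (H) and (7) hold. Then there is a $d>0$ such that $\iota(y)=y-d\nu(y)$ is a smooth involution of $\partial\Omega$ with $\nu\circ\iota=-\nu$, and one of the following holds:*

- **(I)** *$\Omega$ is convex of constant width $d$, and $1-d\kappa<0$.*
- **(II)** *$1-d\kappa>0$, and for a component $\Gamma$ of $\partial\Omega$ the map $(y,r)\mapsto y-r\nu(y)$ is a diffeomorphism from $\Gamma\times[0,d]$ onto $\overline\Omega$.*

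*Proof.* If $\partial\Omega$ is connected, call a segment *extremal* if it is a diameter. Otherwise call it extremal if it is a shortest segment joining two different components of $\partial\Omega$. Let $d$ be the length of these segments.

An extremal segment is normal to $\partial\Omega$ at both ends, and its interior lies in $\Omega$. In the first case this is (H). In the second case its interior misses $\partial\Omega$ by minimality, and each component of $\mathbb R^2\setminus\overline\Omega$ is bounded by a single curve. The set $Z$ of endpoints of extremal segments is closed and non-empty. We claim that it is open in $\partial\Omega$.

Let $y_*\in Z$. Its normal trajectory bounces along an extremal segment. Choose $n$ with $nd>T_0$ and let $M=n!$. For $y_0$ in a small arc around $y_*$, the first $M$ hits $y_1,\dots,y_M$ of the normal trajectory from $y_0$ are transversal and depend smoothly on $y_0$. They lie alternately near the two ends of the segment.

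By Proposition 4.2, some hit $y_l$ with $1\le l\le n$ is normal. The trajectory then retraces itself, so every hit whose index is a multiple of $l$ is normal. In particular $y_M$ is normal for every $y_0$ in the arc. Differentiate $\sum_{l=1}^M|y_l-y_{l-1}|$ with respect to $y_0$. The interior terms cancel by the law of reflection, and the two end terms vanish by normality. So this sum equals $Md$ on the whole arc. Its terms are all at most $d$ in the first case and all at least $d$ in the second. Hence $|y_1-y_0|=d$ and $y_0\in Z$.

Thus $Z$ is a union of components of $\partial\Omega$. On it $\iota$ is a smooth involution with $\nu\circ\iota=-\nu$. Since $\mathrm d\iota/\mathrm ds=(1-d\kappa)\,\mathrm dy/\mathrm ds$, the function $1-d\kappa$ does not vanish on $Z$.

In the first case $\Omega$ lies in the disc of radius $d$ about $\iota(y)$. So $\kappa\ge1/d$, and (I) follows.

In the second case the open disc of radius $d$ about $\iota(y)$ misses the component containing $y$. So $\kappa\le1/d$ on $Z$. For a component $\Gamma\subset Z$, the map in (II) is then a local diffeomorphism sending boundary to boundary and interior to interior. It is therefore a covering of $\overline\Omega$. Points of $\Gamma$ have one preimage, so it is a diffeomorphism. ∎

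## V. Splitting of the eigenvalue clusters

Suppose now that (I) or (II) holds. Put $\varepsilon=\operatorname{sgn}(1-d\kappa)$ and define on $\partial\Omega$
$$j=|1-d\kappa|,\qquad\chi=-\tfrac14\log j,\qquad\mathrm d\sigma=j^{1/2}\,\mathrm ds,\qquad H=\partial_\sigma^2-\tfrac13\chi_\sigma^2+\frac{\kappa^2}{4j}. \tag{9}$$
We have $j\circ\iota=1/j$ and $\kappa\circ\iota=-\kappa/(1-d\kappa)$, and $\iota$ stretches arc length by the factor $j$. Hence $\iota$ preserves $\mathrm d\sigma$, changes the sign of $\chi$ and commutes with $H$. The operator $H$ is self-adjoint on $L^2(\partial\Omega,\mathrm d\sigma)$. It has a basis of real eigenfunctions satisfying $\psi\circ\iota=\pm\psi$.

We use the normal coordinates $(y,r)\mapsto y-r\nu(y)$, so that $\partial_r=-\partial_\nu$. With $J=1-\kappa r$,
$$J^{1/2}\Delta J^{-1/2}=\partial_r^2+S_r,\qquad S_r=J^{-1/2}\partial_sJ^{-1}\partial_sJ^{-1/2}+\frac{\kappa^2}{4J^2}. \tag{10}$$
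Error terms on $\partial\Omega$ are understood in every $C^n(\partial\Omega)$ norm. The next proposition describes a wave which leaves the boundary with amplitude $A$, crosses $\Omega$ and arrives with amplitude $B$.

**Proposition 5.1.** *Let $\psi\in C^\infty(\partial\Omega)$ be real. Let $\gamma=-i$ in case (I) and $\gamma=1$ in case (II). For $k\ge1$ put*
$$A=e^{-\chi}\psi,\qquad B=\gamma e^{ikd}e^{-\chi}\cdot\Big[\Big(\psi+\frac{i\varepsilon d}{2k}H\psi\Big)\circ\iota\Big].$$
*Then there is a $v\in C^\infty(\overline\Omega)$, depending on $k$, with $\|(\Delta+k^2)v\|_{C^n}=O(k^{n-1})$ for all $n$, such that on $\partial\Omega$*
$$v=A+B+O(k^{-2}),\qquad\partial_rv=ik(A-B)+\frac\kappa2(A+B)+O(k^{-1}). \tag{11}$$

*Proof.* **Case (II).** By linearity and symmetry we may suppose that $\psi$ is supported on $\Gamma$. In the coordinates based on $\Gamma$, let
$$v=J^{-1/2}e^{ikr}\Big(A+\frac i{2k}\int_0^rS_{r'}A\,\mathrm dr'\Big).$$
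The interior estimate follows from (10), and (11) is clear on $\Gamma$. At $r=d$ the inward derivative is $-\partial_r$ and $J=j$. So (11) holds there too, provided that
$$\int_0^dS_rA\,\mathrm dr=d\,e^{-\chi}H\psi. \tag{12}$$

The map $\psi\mapsto A$ is unitary from $L^2(\mathrm d\sigma)$ to $L^2(\mathrm ds)$, so it suffices to compare quadratic forms. Substituting $t=r/J$, for which $\mathrm dt=J^{-2}\mathrm dr$, we get
$$-\int_0^d\!\!\int_\Gamma AS_rA\,\mathrm ds\,\mathrm dr=\int_\Gamma\int_0^{d/j}\Big[\big(A_s+\tfrac12\kappa_stA\big)^2-\tfrac14\kappa^2A^2\Big]\mathrm dt\,\mathrm ds .$$
The quantity $\frac12\kappa_st$ runs uniformly from $0$ to $2\chi_s$. Its mean is $\chi_s$ and its variance is $\chi_s^2/3$. So the right side equals
$$\int_\Gamma\frac dj\Big[(A_s+\chi_sA)^2+\big(\tfrac13\chi_s^2-\tfrac14\kappa^2\big)A^2\Big]\mathrm ds=-d\int_\Gamma\psi H\psi\,\mathrm d\sigma .$$
This proves (12).

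**Case (I).** The normals now focus inside $\Omega$, so we superpose plane waves. Let $X(\theta)$ be the boundary point with normal $\omega(\theta)=(\cos\theta,\sin\theta)$. Put
$$h=X\cdot\omega,\qquad R=h+h''=1/\kappa,\qquad\tilde R=d-R=R(\cdot+\pi),\qquad q=R\tilde R .$$
Then $\iota$ is the shift by $\pi$, $j=\tilde R/R$, $\mathrm d\sigma=q^{1/2}\mathrm d\theta$ and $\kappa^2/j=1/q$. For a smooth $2\pi$-periodic function $a$,
$$v(x)=e^{-i\pi/4}\sqrt{\frac k{2\pi}}\int_0^{2\pi}e^{ik(h(t)-x\cdot\omega(t))}a(t)\,\mathrm dt$$
solves $(\Delta+k^2)v=0$ exactly.

For $x=X(\theta)$, the phase $\varphi(t)$ is stationary when $x$ lies on the normal line at $X(t)$, that is, at $t=\theta$ and $t=\theta+\pi$. The critical values are $0$ and $d$. Since $\varphi''+\varphi=R$, the triple $(\varphi'',\varphi''',\varphi'''')$ equals $(R,R',R''-R)$ at the first point and $-(\tilde R,\tilde R',\tilde R''-\tilde R)$ at the second.

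In the stationary phase formula [12, Theorem 7.7.5], the first correction replaces $a$ by
$$a+\frac i{2k}\Big(\frac{a''}{\varphi''}-\frac{\varphi'''a'}{\varphi''^2}-\frac{\varphi''''a}{4\varphi''^2}+\frac{5\varphi'''^2a}{12\varphi''^3}\Big).$$
Define
$$\mathcal K_Ra=\Big(\frac{a'}R\Big)'+\Big(\frac1{4R}-\frac{R''}{4R^2}+\frac{5R'^2}{12R^3}\Big)a .$$
Up to $O(k^{-2})$, the two critical points contribute
$$\Big[R^{-1/2}\Big(a+\frac i{2k}\mathcal K_Ra\Big)\Big](\theta)\quad\text{and}\quad-ie^{ikd}\Big[\tilde R^{-1/2}\Big(a-\frac i{2k}\mathcal K_{\tilde R}a\Big)\Big](\theta+\pi). \tag{13}$$
The critical values do not depend on $\theta$, so this expansion may be differentiated in $\theta$. Take $a=(1-\frac i{2k}\mathcal K_R)(q^{1/4}\psi)$. The terms in (13) are then $A$ and $B$, up to $O(k^{-2})$, provided that
$$(\mathcal K_R+\mathcal K_{\tilde R})(q^{1/4}\psi)=d\,q^{1/4}H\psi. \tag{14}$$

To prove (14), let $\lambda=R'/R$ and $\tilde\lambda=\tilde R'/\tilde R$. For real $b$, integration by parts gives
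$$-\int b\,\mathcal K_Rb\,\mathrm d\theta=\int\frac1R\Big[b'^2-\tfrac12\lambda bb'+\big(\tfrac1{12}\lambda^2-\tfrac14\big)b^2\Big]\mathrm d\theta .$$
Since $R+\tilde R=d$, we have
$$\frac1R+\frac1{\tilde R}=\frac dq,\qquad\frac\lambda R+\frac{\tilde\lambda}{\tilde R}=\frac dq(\lambda+\tilde\lambda),\qquad\frac{\lambda^2}R+\frac{\tilde\lambda^2}{\tilde R}=\frac dq(\lambda^2+\lambda\tilde\lambda+\tilde\lambda^2).$$
Also $\lambda+\tilde\lambda=q'/q$ and $\lambda-\tilde\lambda=4\chi_\theta$. Adding the two forms, we obtain
$$-\int b(\mathcal K_R+\mathcal K_{\tilde R})b\,\mathrm d\theta=\int\frac dq\Big[\Big(b'-\frac{q'}{4q}b\Big)^2+\big(\tfrac13\chi_\theta^2-\tfrac14\big)b^2\Big]\mathrm d\theta .$$
For $b=q^{1/4}\psi$ this is $-d\int\psi H\psi\,\mathrm d\sigma$, which proves (14).

Finally, $\partial_r$ multiplies the amplitude by $ik\cos(t-\theta)$. At the critical points the cosine equals $\pm1$, has zero derivative and has second derivative $\mp1$. Using $\tilde R(\theta+\pi)=R(\theta)$, we see that the two terms in (13) are multiplied by $\pm ik+\kappa/2$, up to an error $O(k^{-1})$. This gives the second formula in (11). ∎

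**Proposition 5.2.** *Suppose that (7) holds together with (I) or (II). Then there is a nonzero polynomial $P$ such that*
$$P(H)e^{\chi}=P(H)e^{-\chi}=0. \tag{15}$$

*Proof.* Let $\psi$ be real with $H\psi=\mu\psi$, $\psi\circ\iota=\pm\psi$ and $\int e^\chi\psi\,\mathrm d\sigma\ne0$. We will show that $\psi$ produces a sequence of active wave numbers.

Let $\beta=-1$ for the membrane and $\beta=i$ for the plate. In Proposition 5.1 we have $A=\beta B+O(k^{-2})$ whenever
$$\pm\beta\gamma\exp\Big(id\Big(k+\frac{\varepsilon\mu}{2k}\Big)\Big)=1 .$$
The large solutions of this equation are
$$k_l(\mu)=\alpha_l-\frac{\varepsilon\mu}{2\alpha_l}+O(l^{-3}),\qquad\alpha_l=\alpha_0+\frac{2\pi l}d, \tag{16}$$
where $\alpha_0$ depends on the parity of $\psi$ but not on $\mu$.

For $k=k_l(\mu)$ large we now construct $\Psi\in\mathcal D(\mathcal A)$ such that
$$\|(\mathcal A-k^{2m})\Psi\|=O(k^{2m-5/2}),\qquad\Big|\int_\Omega\mathcal A\Psi\,\mathrm dx\Big|\ge ck^{2m-1}. \tag{17}$$
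Let $\eta(r)$ be a cutoff supported in a thin boundary collar and equal to $1$ near $r=0$. Let $v_0$ be the boundary value of $v$. Note that $\int A\,\mathrm ds=\int e^\chi\psi\,\mathrm d\sigma\neq0$.

For the membrane, (11) gives $v_0=O(k^{-2})$. Take $\Psi=v-v_0\eta\cos kr$. Then $(\Delta+k^2)\Psi=O(k^{-1})$, and
$$\int_\Omega\mathcal A\Psi\,\mathrm dx=\int_{\partial\Omega}\partial_r\Psi\,\mathrm ds=2ik\int_{\partial\Omega} A\,\mathrm ds+O(1).$$

For the plate, (11) gives $v_0=(1-i)A+O(k^{-2})$. It also gives
$$b:=\partial_rv|_{\partial\Omega}+(k-\kappa/2)v_0=O(k^{-1}).$$
Take
$$\Psi=v-v_0\eta J^{-1/2}e^{-kr}-b\,\eta\,k^{-1}\sin kr ,$$
which satisfies both clamped conditions. The operator $\Delta^2-k^4$ maps the first and third terms to $O(k)$. By (10) it maps the second to $O(k^2e^{-kr})$ plus an exponentially small term, and this has $L^2$ norm $O(k^{3/2})$. On the boundary $\partial_r\Delta\Psi=2k^3v_0+O(k^2)$, and $\int_\Omega\mathcal A\Psi\,\mathrm dx=-\int_{\partial\Omega}\partial_r\Delta\Psi\,\mathrm ds$. So (17) holds for both models.

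Next, define
$$U(z)=\sum_{k'\in\Sigma}\frac{k'^{2m}}{k'^{2m}-z^{2m}}\Pi_{k'}1 .$$
It solves $((-\Delta)^m-z^{2m})U=0$ with $U-1\in\mathcal D(\mathcal A)$. Take $z=k+i$. The function $\eta\cos zr$ is bounded, has the same boundary data as $U$, and solves the equation up to $O(k^{2m-1})$. Since $\|(\mathcal A-z^{2m})^{-1}\|=O(k^{1-2m})$, we get $\|U(k+i)\|=O(1)$.

Suppose that $\delta=\operatorname{dist}(k,\Sigma)>0$. Then $|k'^{2m}-k^{2m}|\ge\delta k^{2m-1}$ for $k'\in\Sigma$. Comparing the coefficients of $U(k)$ and $U(k+i)$ gives $\|U(k)\|\le C(1+1/\delta)$. But
$$\int_\Omega\mathcal A\Psi\,\mathrm dx=\int_\Omega U(k)\,(\mathcal A-k^{2m})\Psi\,\mathrm dx .$$
So (17) implies
$$\operatorname{dist}(k_l(\mu),\Sigma)=O(l^{-3/2}). \tag{18}$$

Suppose there were $n$ distinct eigenvalues $\mu$ having such eigenfunctions, all of one parity. By (16), the numbers $k_l(\mu)$ are separated by at least $c/l$ for large $l$. By (18), each large $l$ then yields $n$ distinct active wave numbers near $\alpha_l$. Thus $\liminf N(K)/K\ge nd/2\pi$, and (7) bounds $n$.

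Therefore $e^\chi$ is a finite sum of eigenfunctions of $H$, that is, $P(H)e^\chi=0$ for some $P\neq0$. Composing with $\iota$ gives the second equation in (15). ∎

**Remark 5.3.** For the membrane on the unit disc we have $d=2$, $H=\partial_\sigma^2+\frac14$ and $\psi=\cos n\sigma$. Then (16) reads $k\approx\alpha-(4n^2-1)/(8\alpha)$ with $\alpha\in\pi(\mathbb Z+\frac n2-\frac14)$. This is McMahon's expansion for the zeros of $J_n$. Only $n=0$ satisfies $\int e^\chi\psi\,\mathrm d\sigma\ne0$. □

## VI. Motion planning

The equations (15) are two nonlinear ODEs for $\chi$, and we know neither their order nor the coefficients of $P$. We will discard all their lower-order terms by a degeneration and reduce them to an equation in integers. The tool for this is the next proposition, whose proof is an instance of Bott's argument [4].

Fix positive integer weights $\ell_1,\dots,\ell_n$. On $\mathbb C^n$ consider the action $t\cdot\xi=(t^{\ell_1}\xi_1,\dots,t^{\ell_n}\xi_n)$ of $\mathbb C^*$, with generator $E=\sum_l\ell_l\xi_l\partial_l$. A polynomial vector field $V$ has *degree one* if each component $V_l$ is weighted homogeneous of weight $\ell_l+1$.

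**Proposition 6.1.** *Let $V$ have degree one. Let $\mathcal C\subset\mathbb C^n$ be an algebraic set containing a nonzero point, which is invariant under the action and under the local flow of $V$. Then $V$ is a multiple of $E$ at some point of $\mathcal C\setminus\{0\}$.*

*Proof.* Suppose not. Both fields are tangent to $\mathcal C$ at its regular points, so $\dim\mathcal C=q+1$ with $q\ge1$. The set $O$ on which $E$ and $V$ are independent is open and invariant, and it contains $\mathcal C\setminus\{0\}$.

Let $\varrho$ be a smooth positive function on $\mathbb C^n\setminus\{0\}$ with $\varrho(t\cdot\xi)=|t|\varrho(\xi)$. The Hermitian metric $\sum\varrho^{-2\ell_l}|\mathrm d\xi_l|^2$ is invariant. Let $E^\perp$ be the component of $E$ orthogonal to $V$, and put $\alpha=\langle\,\cdot\,,E^\perp\rangle/|E^\perp|^2$. This is a smooth invariant $(1,0)$-form on $O$ with $\alpha(E)=1$ and $\alpha(V)=0$. Since $E$ and $V$ are holomorphic, the contractions of $\bar\partial\alpha$ with both of them vanish. Hence $(\bar\partial\alpha)^q=0$ on the regular part of $\mathcal C$.

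The finite surjective map $\Phi(\zeta)=(\zeta_1^{\ell_1},\dots,\zeta_n^{\ell_n})$ carries ordinary scalar multiplication to the weighted action. So $\Phi^{-1}(\mathcal C)$ is an ordinary cone of dimension $q+1$. Let $Y\subset\mathbb P^{n-1}$ be a $q$-dimensional irreducible component of its projectivization.

The $(1,0)$-form $\vartheta=\Phi^*\alpha-\partial\log|\zeta|^2$ is invariant and annihilates $\sum\zeta_l\partial_l$. It therefore descends to a smooth form near $Y$. The form $\Theta=\bar\partial\partial\log|\zeta|^2$ descends to a nonzero multiple of the Fubini–Study form. We have shown that $(\Theta+\bar\partial\vartheta)^q=0$ on a dense open subset of $Y$.

Now $(\Theta+\bar\partial\vartheta)^q-\Theta^q$ is $\bar\partial$ of a smooth form of type $(q,q-1)$, and on $Y$ the operators $\bar\partial$ and $\mathrm d$ agree on such forms. Stokes' theorem for analytic varieties [10, Chapter 0, Section 2] gives $\int_Y\Theta^q=0$. This is impossible, since $Y$ has positive volume. ∎

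**Proposition 6.2.** *If (15) holds, then $\chi$ is constant on each component of $\partial\Omega$.*

*Proof.* We work on one component and denote $\partial_\sigma$ by a prime. Put
$$x=\chi',\qquad a=\frac{e^{2\chi}}{2d},\qquad b=-\frac{\varepsilon e^{-2\chi}}{2d}.$$
Since $\kappa=(1-\varepsilon j)/d$, we have
$$a'=2xa,\qquad b'=-2xb,\qquad H=\partial_\sigma^2-\tfrac13x^2+(a+b)^2, \tag{19}$$
and $ab$ is constant.

Let $P$ be monic of degree $n\ge1$, and let $\xi=(a,b,x,x',\dots,x^{(2n-2)})$. Give $a$ and $b$ the weight $1$, and give $x^{(l)}$ the weight $l+1$. Let $\mathcal R$ be the ring of complex polynomials in these $2n+1$ variables. Using only (19) and $\chi'=x$, we find
$$e^{\mp\chi}H^ne^{\pm\chi}=\pm x^{(2n-1)}+F_\pm(\xi), \tag{20}$$
where $F_\pm\in\mathcal R$ are universal polynomials, homogeneous of weight $2n$. The lower powers of $H$ give elements of $\mathcal R$ of smaller weight.

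Let $V$ be the vector field on $\mathbb C^{2n+1}$ which represents the system
$$a'=2xa,\qquad b'=-2xb,\qquad x^{(2n-1)}=-F_+(\xi). \tag{21}$$
It has degree one. By (15), the curve $\xi(\sigma)$ solves (21) up to polynomial terms of smaller weight in the last equation.

Let $I\subset\mathcal R$ be the ideal of polynomials vanishing on this curve. Let $I_0$ be the ideal spanned by the highest-weight homogeneous parts of the elements of $I$. Differentiating along the curve shows that $VI_0\subset I_0$. Hence the zero set $\mathcal C$ of $I_0$ is invariant under the flow of $V$, as well as under the weighted action. Also $ab\in I_0$, and adding the two equations (15) shows that $F_++F_-\in I_0$.

Suppose that $\chi$ is not constant. Then the powers of $a$ are linearly independent modulo $I$. It follows that $\mathcal C$ has a nonzero point. Otherwise, by the Nullstellensatz, $I_0$ would contain all monomials of large weight. Every polynomial would then be congruent modulo $I$ to one of bounded weight, contradicting this independence.

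By Proposition 6.1 there is a $\xi_0\in\mathcal C\setminus\{0\}$ with $V(\xi_0)=-\lambda E(\xi_0)$. We exclude both possibilities for $\lambda$.

*Suppose $\lambda=0$.* Then $\xi_0$ is a constant solution of (21). So the coordinates representing derivatives of $x$ vanish, and $xa=xb=ab=0$. By (20),
$$0=F_+(\xi_0)=\big(\tfrac23x^2+(a+b)^2\big)^n .$$
At most one of $x,a,b$ is nonzero, so all three vanish. This contradicts $\xi_0\ne0$.

*Suppose $\lambda\ne0$.* Rescaling $\xi_0$, we may take $\lambda=1$. Then $\sigma\mapsto\sigma^{-1}\cdot\xi_0$ is a solution of (21) on $\sigma>0$ which stays in $\mathcal C$. It has the form
$$x=p/\sigma,\qquad a=a_0/\sigma,\qquad b=b_0/\sigma,\qquad(p,a_0,b_0)\in\mathbb C^3\setminus\{0\}.$$
Let $H_0$ be the operator in (19) with these coefficients. Since $F_-=-F_+$ on $\mathcal C$, equations (20) and (21) give $H_0^n\sigma^{p}=H_0^n\sigma^{-p}=0$. But
$$H_0\sigma^z=Q(z)\sigma^{z-2},\qquad Q(z)=z^2-z-\tfrac13p^2+(a_0+b_0)^2 .$$
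So there are integers $l_1,l_2\ge0$ such that $z_1=p-2l_1$ and $z_2=-p-2l_2$ are roots of $Q$.

The two roots of $Q$ add up to $1$, whereas $z_1+z_2$ is an even integer. Hence $z_1=z_2$. This means that $p=l_1-l_2$ and $z_1=-(l_1+l_2)$. The first two equations in (21) read $(2p+1)a_0=(2p-1)b_0=0$. As $p$ is an integer, $a_0=b_0=0$. Now $Q(z_1)=0$ becomes
$$(l_1+l_2)(l_1+l_2+1)=\tfrac13(l_1-l_2)^2 .$$
This forces $l_1=l_2=0$, and so $p=0$. We have again reached a contradiction. ∎

We can now prove the main result.

**Theorem 6.3.** *Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with $C^\infty$ boundary which satisfies (H). In particular, $\Omega$ may be any such domain that is convex or multiply connected. The following are equivalent:*

- **(a)** *$\Omega$ is a disc or an annulus bounded by concentric circles.*
- **(b)** *The plate (1) has generating functions satisfying (6).*
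- **(c)** *There is a $C>0$ such that, for each $T\in(0,1]$, the plate has a unit transfer in time $T$ with $\sup|f|\le e^{C/T}$.*
- **(d)** *The membrane (2) has a unit transfer in some finite time.*
- **(e)** *The membrane has a non-constant transfer in some finite time.*
- **(f)** *$\liminf_{K\to\infty}N(K)/K<\infty$ for at least one of the two models.*

*Proof.* By Propositions 3.1 and 3.2, (a) implies (b), (c) and (d), and each of (b) and (c) implies (f). Clearly (d) implies (e).

If (e) holds, the function $F$ in Proposition 2.2 is a nonzero entire function of exponential type which vanishes on $\Sigma$. Jensen's formula gives $N(K)=O(K)$, and so (f) holds.

Finally assume (f). By Proposition 4.3, either (I) or (II) holds. By Propositions 5.2 and 6.2, $\chi$ is constant on each component of $\partial\Omega$, and hence so is $\kappa$. Thus $\Omega$ is a disc in case (I). In case (II) it is the region between a circle and a parallel curve, which is a concentric annulus. ∎

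**Remark 6.4.** Let $\varphi_1,\varphi_2,\dots$ be any orthonormal basis of Dirichlet eigenfunctions, ordered by eigenvalue. Each active wave number of the membrane contributes at least one $\varphi_l$ with nonzero mean. By Weyl's law the $n^{\rm th}$ wave number is of order $\sqrt n$. So if $\Omega$ satisfies (H) and is neither a disc nor a concentric annulus, then
$$\frac1{\sqrt n}\,\#\Big\{l\le n\ \Big|\ \int_\Omega\varphi_l\,\mathrm dx\ne0\Big\}\longrightarrow\infty .$$
This answers the question in [15] for smooth planar domains satisfying (H). □

**Remark 6.5.** Ellipses and eccentric annuli are already excluded by Proposition 4.3. Sections V and VI are needed for shapes such as the convex body with support function $1+\frac1{10}\cos3\theta$, or a thin band of constant width around an ellipse.

Propositions 4.1 and 4.2, and the proof that $Z$ is open, do not use the dimension. Hence a smooth convex body in $\mathbb R^n$, $n\ge2$, which satisfies (7) has constant width. If it is also centrally symmetric, it is a ball. □

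## VII. Minimal time for non-uniform plates

Theorem 6.3 concerns fast transfers of the plate. In contrast to the membrane, a plate of any shape can be moved if enough time is allowed. We show this for the model
$$\rho(x)w_{tt}+\Delta^2w=0,$$
with the boundary conditions in (1) and a positive density $\rho\in C^\infty(\overline\Omega)$. Section II applies unchanged with $\mathcal A=\rho^{-1}\Delta^2$ on $L^2(\Omega,\rho\,\mathrm dx)$. The argument below adapts the spectral method of Haraux and Jaffard [11] and the perturbation method of Albert [2]. Hypothesis (H) is not needed.

**Proposition 7.1.** *Let $T_\rho=\frac12\int_\Omega\sqrt\rho\,\mathrm dx$. For every $T>T_\rho$ there is a unit transfer in time $T$. For a residual set of positive densities in $C^\infty(\overline\Omega)$, there is none in any time $T<T_\rho$.*

*Proof.* Let $\omega_1^2\le\omega_2^2\le\cdots$ be the eigenvalues of $\mathcal A$, and let $\mathcal N(t)=\#\{l\mid\omega_l\le t\}$. Weyl's law with Agmon's remainder [1] gives
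$$\mathcal N(t)=\frac{T_\rho}{2\pi}t+O(t^{4/5}).$$
Put $F_0(z)=\prod(1-z^2/\omega_l^2)$. For $|\operatorname{Im}z|\ge1$,
$$\log|F_0(z)|=\operatorname{Re}\int_0^\infty\frac{2z^2\mathcal N(t)}{t(z^2-t^2)}\,\mathrm dt=\frac{T_\rho}2|\operatorname{Im}z|+O(|z|^{5/6}).$$
Since the zeros are real, $|F_0|$ increases with $|\operatorname{Im}z|$. So the corresponding upper bound holds in the whole plane, up to a constant.

Multiply $F_0$ by the Fourier transform of an even bump function with integral $1$, Gevrey order $11/10$ and small support. The product decays rapidly on $\mathbb R$, and its exponential type is as close to $T_\rho/2$ as we wish. The Paley–Wiener theorem and Proposition 2.2 give the first claim.

Suppose that all eigenvalues are simple and active, and that there is a unit transfer in time $T$. Then $e^{izT/2}F(z)$ equals $1$ at $z=0$, is bounded by $Ce^{T|\operatorname{Im}z|/2}$ and vanishes at all $\pm\omega_l$. Jensen's formula gives $T\ge T_\rho$. By Baire's theorem, it remains to show that for each $n$ the densities whose first $n$ eigenvalues are simple and active form a dense set, since this set is open.

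Perturb $\rho$ to $\rho+t\eta$. A multiple eigenvalue $\lambda$, with real orthonormal eigenfunctions $\varphi_l$, splits to first order unless the matrix $\int\eta\varphi_l\varphi_{l'}\,\mathrm dx$ is scalar. It is not scalar for at least one of the choices $\eta=\varphi_1\varphi_2$ and $\eta=\varphi_1^2-\varphi_2^2$. So finitely many small perturbations make the first $n$ eigenvalues simple.

Now let $\lambda$ be simple, with eigenfunction $\varphi$ satisfying $\int\rho\varphi\,\mathrm dx=0$. By the Fredholm alternative there is a $U$ with
$$\Delta^2U=\lambda\rho U,\qquad U-1\in H_0^2(\Omega),\qquad\int\rho U\varphi\,\mathrm dx=0 .$$
Differentiate the eigenvalue equation in $t$ and test it against $U$. This shows that the derivative of $\int(\rho+t\eta)\varphi_t\,\mathrm dx$ at $t=0$ is $\int\eta\varphi U\,\mathrm dx$.

If this vanished for all $\eta$, then $\varphi U=0$. As $U=1$ on $\partial\Omega$, $\varphi$ would vanish near the boundary. Unique continuation [3], applied to the pair $(\varphi,\Delta\varphi)$, would give $\varphi=0$. Hence a small perturbation makes $\lambda$ active, and finitely many such perturbations complete the proof. ∎

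Two questions remain open. We do not know whether Theorem 6.3 holds without (H). The obstacle is that normal trajectories may graze the boundary. We also do not know whether some uniform non-circular plate can be moved in arbitrarily short times at a cost larger than $e^{C/T}$.
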